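# Exact Incentive Compatibility from a Single Run of a Kernel-Based Combinatorial Auction

Claude

*Autonomous unpublished manuscript*

## Abstract

Lahaie (2010) showed that one solution of a regularized allocation program yields payments that are $\epsilon$-incentive compatible for $\epsilon=2(n-1)\kappa^2/\lambda$. Here $n$ is the number of buyers, $\kappa$ bounds the kernel's feature vectors, and $\lambda$ is the penalty weight. We reduce the error to zero in expectation, for arbitrary valuations and every kernel, while still solving the program once. Our auction applies a random shock to supply and charges each buyer its price less an explicit rebate. For suitable shock distributions, the rebate and the gain from misreporting are also below $\kappa^2/\lambda$ at every realization of the shock. Black-box constructions of single-run truthful mechanisms have neither property. We prove that the bound on the realized gain is optimal within a factor of eight. The analysis rests on an exact, distributional form of universal competitive equilibrium.

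## Introduction

The Vickrey-Clarke-Groves (VCG) mechanism makes truthful bidding optimal by charging each buyer for the loss it imposes on the others (Vickrey 1961; Clarke 1971; Groves 1973). Measuring these losses ordinarily takes one extra optimization per buyer, and Nisan and Ronen (2001) asked whether this overhead can be avoided. Universal competitive equilibrium prices carry the necessary information (Mishra and Parkes 2007). They can be found with one linear program, but that program contains a copy of every marginal economy (Lahaie and Lubin 2025).

Lahaie (2010) proposed solving only the main economy, with prices represented by a kernel and penalized by $\frac\lambda2\|p\|^2$. Using algorithmic stability (Bousquet and Elisseeff 2002), he proved that a buyer gains at most $2(n-1)\kappa^2/\lambda$ by misreporting. The dependence on $n$ is costly. No price in his program exceeds $n\kappa^2/\lambda$, so for $n\ge2$ the error bound is at least the price of any bundle. Hsu et al. (2016) later used differentially private prices for a broad class of convex programs. Their incentive guarantee is also approximate.

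The closest exact result is due to Babaioff, Kleinberg, and Slivkins (2015). They make any monotone or cycle-monotone allocation rule truthful in expectation with a single call. In the single-parameter case, each bid is lowered with probability $\mu$, and a winner whose bid was lowered receives a rebate of $1/\mu$ times its original bid. On such a draw, the gain from overbidding is unbounded. Wilkens and Sivan (2012) proved that this trade-off between rebates and welfare is optimal for black-box reductions.

We show that the primal-dual solution of the kernel program supports much stronger guarantees. Our main result, Theorem 1, is a single-run auction that is exactly incentive compatible in expectation and individually rational on every draw. Under a smoothness condition on its randomness, it also bounds every rebate and every realized gain from misreporting by $\kappa^2/\lambda$, whatever the bids and the number of buyers. The allocation is that of Lahaie's program with randomly shifted supply, and the cost of the shift is bounded in terms of its norm alone.

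Two further results complete the picture. Without any shift, the best error that can be obtained from the solution for single-minded buyers is exactly $\kappa^2/(8\lambda)$, which improves Lahaie's bound by a factor of $16(n-1)$ (Theorem 2). With many units of each item, our auction can be made exactly feasible and nearly efficient (Theorem 3).

Several ingredients are borrowed. Adding a random linear term to a regularized program, and changing variables between noise and solution, is the objective perturbation method of Chaudhuri, Monteleoni, and Sarwate (2011). Importance-weighted rebates come from Babaioff, Kleinberg, and Slivkins. Tanaka, Li, and Uchida (2018) express VCG payments as path integrals of clearing prices. The distance in our rebate is an analogue of the span of a support vector, which Vapnik and Chapelle (2000) use to estimate leave-one-out error. Our volume calculation is the one underlying mixed subdivisions of polytopes (Huber and Sturmfels 1995). The new step is to show that one suitably weighted span is an exactly unbiased estimate of the gap between a buyer's price and its VCG payment, however often the active constraints change as the buyer is removed.

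The next two sections give the model and the auction. We then treat stability, universal competitiveness, and VCG payments in turn, before turning to efficiency and feasibility.

## The Model

A seller offers $m$ items to $n$ buyers. Bundles are vectors in $\{0,1\}^m$. Buyer $i$ has a set $X_i$ of admissible bundles, which contains $\emptyset$ and is fixed before bidding. Its private valuation $v_i:X_i\to\mathbb R_+$ is arbitrary, subject to $v_i(\emptyset)=0$. The choice $X_i=\{\emptyset,x_i\}$ describes a single-minded buyer whose bundle is known. To allow misreports of the desired bundles, one takes $X_i=\{0,1\}^m$.

An outcome assigns each buyer a lottery $\alpha_i$ over $X_i$. Buyers are risk neutral, with utility equal to $v_i(\alpha_i)=\sum_x\alpha_i(x)v_i(x)$ minus payment.

**Prices.** Given bundle prices $p$ with $p(\emptyset)=0$, the surplus of buyer $i$ is $\pi_i(p)=\max_{x\in X_i}\{v_i(x)-p(x)\}\ge0$. Its demand set $D_i(p)$ consists of the maximizers.

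**Payments.** Our auction draws a random shock $z$ independently of the bids. It is *incentive compatible in expectation* if, whatever the others report, truthful reporting maximizes each buyer's utility averaged over $z$. It is *$\epsilon$-incentive compatible at $z$* if, whatever the others report, a buyer who knows $z$ gains at most $\epsilon$ by misreporting. The latter is Lahaie's notion, applied to each draw. The auction is *individually rational at $z$* if truthful buyers have nonnegative utility on that draw.

## The Auction

**Kernels.** Fix a feature map $\phi$ from bundles to $\mathbb R^M$ with $\phi(\emptyset)=0$, and let $k(x,x')=\langle\phi(x),\phi(x')\rangle$. A vector $p\in\mathbb R^M$ gives the prices $p(x)=\langle p,\phi(x)\rangle$. Since there are finitely many bundles, every kernel has such a finite-dimensional representation. Let $\kappa>0$ be the largest value of $\|\phi(x)\|$ over admissible bundles.

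The seller chooses from a fixed finite set $Y\subset\mathbb R^M$. Unless stated otherwise, $Y$ consists of the vectors $\sum_i\phi(y_i)$ for feasible allocations $(y_1,\dots,y_n)$. The results through Theorem 1 hold for any nonempty finite $Y$.

We treat the seller as agent $0$, with $X_0=Y$, $v_0=0$, and $\phi_0(y)=-y$. Buyers have $\phi_i=\phi$. For every agent, $\pi_i(p)$ and $D_i(p)$ are then the maximum and the set of maximizers of $v_i(x)-\langle p,\phi_i(x)\rangle$. Given lotteries $\alpha=(\alpha_0,\dots,\alpha_n)$, write
$$d_i=\sum_{x\in X_i}\alpha_i(x)\phi_i(x).$$
Sums over agents include the seller, so $\sum_i d_i$ is excess demand in feature space.

**Formulation.** For $\lambda>0$, a shock $z\in\mathbb R^M$, and weights $s_i\ge0$, consider
$$\max_\alpha\ \sum_i s_iv_i(\alpha_i)-\frac1{2\lambda}\Big\|z+\sum_i s_id_i\Big\|^2, \tag{P}$$
$$\min_p\ \sum_i s_i\pi_i(p)+\frac\lambda2\|p\|^2-\langle z,p\rangle. \tag{D}$$
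The auction uses unit weights; other weights appear only in the analysis. With unit weights and $z=0$, these are Lahaie's programs in the general form given by Abernethy, Lahaie, and Telgarsky (2016).

For any $\alpha$ and $p$, the objective of (D) minus that of (P) equals
$$\sum_i s_i\big[\pi_i(p)-v_i(\alpha_i)+\langle p,d_i\rangle\big]+\frac1{2\lambda}\Big\|\lambda p-z-\sum_i s_id_i\Big\|^2. \tag{1}$$
Every term is nonnegative. By the first-order conditions for (P), all terms vanish when $\alpha$ is optimal and $\lambda p=z+\sum_is_id_i$. The programs therefore have the same value. For positive weights, $(p,\alpha)$ is an optimal pair if and only if
$$\operatorname{supp}\alpha_i\subseteq D_i(p)\quad\text{for all }i, \tag{2}$$
$$\lambda p=z+\sum_i s_id_i. \tag{3}$$

The optimal $p$ is unique by strong convexity. To break ties in (P), fix an order on the pairs $(i,x)$ and take the lexicographically greatest optimal $\alpha$. We call the resulting pair the *canonical solution*.

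**Rebates.** Fix a positive continuous density $f$ on $\mathbb R^M$ with $\mathbb E\|z\|<\infty$. Fix also a Borel set $Z\subseteq\mathbb R^M$ with indicator $\chi$. This set lets the seller cancel the sale after an extreme shock, and the basic case is $Z=\mathbb R^M$. The auction has three steps.

1. Draw $z\sim f$ and compute the canonical solution $(p,\alpha)$ with unit weights.

2. Let $B_i=\operatorname{supp}\alpha_i$. Let $L$ be the span of the vectors $\phi_i(x)-\phi_i(x')$ with $x,x'\in B_i$ and $0\le i\le n$. For each buyer $h$, set $j_h=|B_h|-1$ and
$$S_h=\operatorname{dist}(d_h,L),\qquad \omega_h=\frac1{f(z)}\int_0^1s^{\,j_h+1}\,(\chi f)\big(z+(1-s)d_h\big)\,ds.$$

3. Give buyer $h$ the lottery $\alpha_h$ if $z\in Z$, and nothing otherwise. Charge
$$r_h=\chi(z)\langle p,d_h\rangle-\frac{\omega_hS_h^2}{\lambda}. \tag{4}$$

We call $\omega_hS_h^2/\lambda$ the *rebate*. Indifferent agents can absorb a small change in demand along $L$ without any movement in prices. The rebate compensates a buyer for the price impact of the rest of its demand.

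Call $(f,Z)$ *smooth* if
$$(\chi f)(z+td)\le e^tf(z) \tag{5}$$
for all $z$, all $t\in[0,1]$, and all $d$ in the convex hull of the buyers' feature vectors. Two choices are smooth for every kernel.

*Exponential shock.* Take $f(z)\propto e^{-\|z\|/\kappa}$ and $Z=\mathbb R^M$. Then (5) follows from the triangle inequality.

*Gaussian shock.* Let $N\ge2$ be the number of admissible bundles and let $0<\gamma<1$. Take $z\sim\mathcal N(0,\sigma^2I)$ with $\sigma^2=8\kappa^2\ln(N/\gamma)$. Let $Z$ be the set where $\langle z,\phi(x)\rangle\ge-\sigma^2/2$ for every admissible $x$. A union bound gives $\Pr[z\notin Z]\le Ne^{-\sigma^2/(8\kappa^2)}=\gamma$. If $w=z+td\in Z$, then
$$\ln\frac{f(w)}{f(z)}=\frac{-2t\langle w,d\rangle+t^2\|d\|^2}{2\sigma^2}\le t.$$

**Computation.** We count the exact computation of one canonical solution as a single run. No allocation or revenue problem is solved afterwards. If $K$ is the Gram matrix of a basis of $L$, and $g_h$ lists the inner products of that basis with $d_h$, then $S_h^2=\|d_h\|^2-g_h^\top K^{-1}g_h$. Kernel evaluations and one matrix factorization thus give all the distances. Each $\omega_h$ is a one-dimensional integral of a known function.

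## Incentive Compatibility

Fix a buyer $h$ and a profile of reports. Give $h$ weight $s\in[0,1]$ and every other agent weight one. Let $W_s(z)$ be the value of (P). For $s>0$, let $\xi_s(z)$ be the canonical solution and $p_s$ its price vector. The auction observes only $\xi_1(z)$.

The VCG payment associated with (P) is
$$q_h(z)=v_h(\alpha_h)-\big(W_1(z)-W_0(z)\big). \tag{6}$$
Under this payment, the utility of $h$ is the objective of (P), evaluated with its true valuation, minus $W_0(z)$. Since $W_0(z)$ does not depend on $h$'s report, truthful reporting is optimal at every $z$. We will show that $r_h$ and $\chi q_h$ have the same expectation.

**Stability.** Suppose agent $i$ has the same valuation in two solutions $(p,\alpha)$ and $(p',\alpha')$. Adding the two optimality inequalities implied by (2) gives the law of demand,
$$\langle p-p',d_i-d_i'\rangle\le0. \tag{7}$$
Part (a) below is Lahaie's stability argument with a continuous weight.

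**Proposition 1.** *Fix $z$.*

*(a) For $s,t\in(0,1]$, we have $\|p_s-p_t\|\le|s-t|\kappa/\lambda$.*

*(b) With unit weights, let $(p,\alpha)$ be the solution when $h$ is truthful, and $(p',\alpha')$ the solution under another report. Then*
$$\lambda\|p-p'\|^2\le\langle p-p',d_h-d_h'\rangle. \tag{8}$$
*If $h$ is charged the price of its lottery, its gain from the misreport is at most $\langle p-p',d_h'\rangle\le\kappa^2/(4\lambda)$.*

**Proof.** Using superscripts for the weight, (3) gives
$$\lambda(p_s-p_t)=(s-t)d_h^s+t(d_h^s-d_h^t)+\sum_{i\ne h}(d_i^s-d_i^t).$$
Take the inner product with $p_s-p_t$. Then (7) and $\|d_h^s\|\le\kappa$ yield (a).

Similarly, $\lambda(p-p')=\sum_i(d_i-d_i')$, and applying (7) to the agents $i\ne h$ yields (8). Since $\pi_h(p)\ge v_h(\alpha_h')-\langle p,d_h'\rangle$, the gain satisfies
$$
\begin{aligned}
v_h(\alpha_h')-\langle p',d_h'\rangle-\pi_h(p)&\le\langle p-p',d_h'\rangle\\
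&\le\kappa\|p-p'\|-\lambda\|p-p'\|^2\le\frac{\kappa^2}{4\lambda},
\end{aligned}
$$
where the second inequality uses (8). ∎

**Universal Competitiveness.** Universally competitive prices continue to clear the market when a buyer leaves. Our prices have a related property that holds exactly: they remain optimal as $h$ is scaled down, provided the shock replaces the lost demand. We first check that tie-breaking respects this property.

Let $(p,\alpha)$ satisfy (2). An *exchange* is a vector $\delta=(\delta_i(x))$ such that:

- $\sum_x\delta_i(x)=0$ for every $i$;
- $\delta_i(x)=0$ if $x\notin D_i(p)$, and $\delta_i(x)\ge0$ if $\alpha_i(x)=0$;
- $\sum_{i,x}\delta_i(x)\phi_i(x)=0$.

An exchange is *improving* if it is nonzero and its first nonzero entry is positive. Let $\Gamma$ be the set of pairs that satisfy (2) and have no improving exchange. This set depends on neither $s$ nor $z$. Define
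$$\Psi_s(p,\alpha)=\lambda p-sd_h-\sum_{i\ne h}d_i.$$

**Lemma 1.** *For each $s\in(0,1]$, the map $\Psi_s:\Gamma\to\mathbb R^M$ is a bijection with inverse $\xi_s$. Moreover, let $(p,\alpha)\in\Gamma$ have supports $B_i$, and pick $b_i\in B_i$. Then the vectors*
$$\phi_i(x)-\phi_i(b_i),\qquad 0\le i\le n,\quad x\in B_i\setminus\{b_i\}, \tag{9}$$
*form a basis of $L$.*

**Proof.** Let $(p,\alpha)$ satisfy (2) and (3). Any optimal $\alpha'$ satisfies these conditions with the same $p$. If $\alpha'$ is lexicographically greater than $\alpha$, then $\delta_i=s_i(\alpha_i'-\alpha_i)$ is an improving exchange. Conversely, given an improving exchange $\delta$, the lotteries $\alpha_i+t\delta_i/s_i$ are optimal and lexicographically greater for small $t>0$.

Hence a pair is canonical at $z$ exactly when it lies in $\Gamma$ and $\Psi_s(p,\alpha)=z$. Each $z$ has exactly one canonical solution, which proves the first claim.

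The vectors (9) span $L$ by definition. A linear dependence among them would give a nonzero $\delta$, supported on the sets $B_i$, such that both $\delta$ and $-\delta$ are exchanges. One of the two would be improving. ∎

**Proposition 2.** *Let $s\in(0,1]$, and let $d_h$ and $j_h$ be read from $\xi_1(z)$. Then $\xi_s(z+(1-s)d_h)=\xi_1(z)$. For all nonnegative Borel functions $F$ on $\Gamma$ and $\psi$ on $\mathbb R^M$,*
$$\int F(\xi_s(z))\,\psi(z)\,dz=\int F(\xi_1(z))\,s^{\,j_h}\,\psi\big(z+(1-s)d_h\big)\,dz. \tag{10}$$

**Proof.** The first claim follows from Lemma 1 and the identity $\Psi_s=\Psi_1+(1-s)d_h$.

Membership in $\Gamma$ depends on $\alpha$ only through its supports $B=(B_0,\dots,B_n)$, and on $p$ only through the demand sets. Thus $\Gamma$ is a finite disjoint union of nonempty products $P_B\times A_B$. Here $A_B$ is the set of lottery profiles with supports $B$, and $P_B$ is a Borel set of prices.

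Write $L_B$ for the subspace $L$ determined by $B$. At any $p\in P_B$, each agent is indifferent among the members of $B_i$. So $P_B$ lies in a translate of $L_B^\perp$. Use orthonormal coordinates on this translate, and use the numbers $\alpha_i(x)$, $x\in B_i\setminus\{b_i\}$, as coordinates on $A_B$. By Lemma 1 there are $M$ coordinates in all.

In these coordinates $\Psi_s$ is affine. The columns of its matrix are $\lambda$ times an orthonormal basis of $L_B^\perp$, together with the vectors (9) multiplied by $-s_i$. Exactly $|B_h|-1$ columns carry the factor $s$. The absolute determinant is therefore $s^{|B_h|-1}J_B$, where $J_B>0$ does not depend on $s$.

By Lemma 1, the images $\Psi_s(P_B\times A_B)$ partition $\mathbb R^M$. The inverse affine maps vary continuously with $s$, so $\xi_s(z)$ is jointly Borel in $(s,z)$. Changing variables through $\Psi_s$ on the left of (10), and through $\Psi_1$ on the right, turns both sides into
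$$\sum_B s^{|B_h|-1}J_B\int_{P_B\times A_B}F(p,\alpha)\,\psi\big(\Psi_s(p,\alpha)\big)\,dp\,d\alpha.\qquad∎$$

**VCG Payments.** The distance $S_h$ is determined by $\alpha$, so it is a Borel function on $\Gamma$. It satisfies $0\le S_h\le\|d_h\|\le\kappa$. We next express the VCG payment through its values in the scaled economies, and then use (10) to return to the economy that the auction solves.

**Proposition 3.** *For every $z$, with $(p,\alpha)=\xi_1(z)$,*
$$q_h(z)=\langle p,d_h\rangle-\frac1\lambda\int_0^1s\,S_h(\xi_s(z))^2\,ds. \tag{11}$$
*Furthermore, $\mathbb E[r_h]=\mathbb E[\chi(z)q_h(z)]$.*

**Proof.** Fix $z$ and let $u(s)=\pi_h(p_s)$. By Proposition 1(a), $u$ is Lipschitz on $(0,1]$. Evaluating the dual at each of the weights $s,t$ on the other's minimizer gives
$$(s-t)u(s)\le W_s-W_t\le(s-t)u(t).$$
So $W_s$ has derivative $u(s)$ on $(0,1)$. It is continuous on $[0,1]$, being the maximum of a jointly continuous function over a fixed compact set. Integration by parts yields
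$$W_1-W_0=\int_0^1u(s)\,ds=u(1)-\int_0^1s\,u'(s)\,ds. \tag{12}$$

Let $I_B$ be the set of weights $s$ for which $\xi_s(z)$ has supports $B$. Let $\Pi$ be the orthogonal projection onto $L_B^\perp$. Throughout $I_B$ we have $\Pi d_i=\Pi\phi_i(b_i)$ for every $i$, and hence $S_h=\|\Pi\phi(b_h)\|$. For $s,t\in I_B$, the difference $p_s-p_t$ lies in $L_B^\perp$. Applying $\Pi$ to (3) therefore gives
$$\lambda(p_s-p_t)=(s-t)\Pi\phi(b_h).$$
Buyer $h$ demands $b_h$ at both prices, so
$$u(s)-u(t)=-\langle p_s-p_t,\phi(b_h)\rangle=-(s-t)S_h^2/\lambda.$$

Each of the finitely many sets $I_B$ has at most countably many isolated points, and $u$ is differentiable almost everywhere. It follows that $u'(s)=-S_h(\xi_s(z))^2/\lambda$ for almost every $s$. Substituting this and $u(1)=v_h(\alpha_h)-\langle p,d_h\rangle$ into (12) and (6) proves (11).

Now apply Tonelli's theorem and (10), with $F=S_h^2$ and $\psi=\chi f$:
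$$
\begin{aligned}
\mathbb E\Big[\chi(z)\int_0^1sS_h(\xi_s(z))^2ds\Big]
&=\int_0^1\!\!\int s^{\,j_h+1}S_h(\xi_1(z))^2(\chi f)\big(z+(1-s)d_h\big)\,dz\,ds\\
&=\mathbb E[\omega_hS_h^2].
\end{aligned} \tag{13}
$$
The term $\langle p,d_h\rangle$ is integrable, by (3) and $\mathbb E\|z\|<\infty$. Comparing (4) with (11) completes the proof. ∎

The main result now follows.

**Theorem 1.** *For every kernel, every $\lambda>0$, and any number of buyers with arbitrary valuations, the single-run auction with payments (4) has the following properties.*

*(a) It is exactly incentive compatible in expectation.*

*(b) It is individually rational at every $z$, and each buyer's expected rebate is at most $\kappa^2/(2\lambda)$.*

*(c) If $(f,Z)$ is smooth, then no rebate exceeds $(e-2)\kappa^2/\lambda$, and at every $z$ the auction is $\epsilon$-incentive compatible for*
$$\epsilon=\Big(e-\frac74\Big)\frac{\kappa^2}{\lambda}<\frac{\kappa^2}{\lambda}.$$

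**Proof.** Proposition 3 holds for every profile of reports. Thus, under any report, a buyer with true valuation $v_h$ has expected utility $\mathbb E[\chi(z)(v_h(\alpha_h)-q_h(z))]$. Truthful reporting maximizes the integrand at every $z$, which proves (a).

A truthful buyer's utility is $\chi(z)\pi_h(p)+\omega_hS_h^2/\lambda\ge0$. The left side of (13) is at most $\kappa^2/2$. This proves (b).

Under (5), for every report and every $z$,
$$0\le\omega_h\le\int_0^1se^{1-s}\,ds=e-2.$$
A misreport therefore raises the rebate by at most $(e-2)\kappa^2/\lambda$. By Proposition 1(b), it raises the rest of the buyer's utility by at most $\kappa^2/(4\lambda)$. Adding the two bounds proves (c). ∎

**Tightness.** Call a payment rule *solution-based* if a buyer's payment depends only on its own report, the public data, $z$, and the primal-dual solution $(\alpha,p,\pi_0(p),\dots,\pi_n(p))$. The rule may use further randomness, in which case payments below denote expectations over it. Call the rule *normalized* if buyers who receive nothing pay nothing. At any $z\in Z$, rule (4) is solution-based, normalized, and individually rational.

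**Theorem 2.** *Fix $z$, let $X_i=\{\emptyset,x_i\}$ for all buyers, and allocate according to (P) with unit weights. Write $a_i=\alpha_i(x_i)$ and $c=\kappa^2/\lambda$.*

*(a) Let $\rho(a)=\max\{0,a^2/4-1/8\}$. The payments $a_hp(x_h)-c\rho(a_h)$ are solution-based, normalized, individually rational, and $c/8$-incentive compatible.*

*(b) Suppose all buyers want the same bundle $x$, with $n\ge3$ and $(n-3)\kappa^2+\langle z,\phi(x)\rangle\ge0$. Then no solution-based, normalized, individually rational rule is $\epsilon$-incentive compatible for any $\epsilon<c/8$.*

**Proof.** (a) Only the last property needs an argument. Let $a$ and $a'$ be the shares of buyer $h$ under the truth and a misreport, and let $\Delta=p(x_h)-p'(x_h)$. By (8) and Cauchy-Schwarz, $\Delta^2\le c(a-a')\Delta$. So $\Delta$ lies between $0$ and $c(a-a')$. By Proposition 1(b), the gain is at most
$$a'\Delta+c\big(\rho(a')-\rho(a)\big).$$
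If $a'\ge a$, this is at most $c\rho(1)=c/8$. If $a'<a$, it is at most
$$c\big[a'(a-a')+\rho(a')-a^2/4+1/8\big].$$
When $\rho(a')=0$, the bracket is at most $1/8$. Otherwise it equals $aa'-3a'^2/4-a^2/4$, which is at most $a^2/12$.

(b) Here $Y=\{0,\phi(x)\}$ and $\|\phi(x)\|=\kappa$. Put $\theta=(n-3)c+\langle z,\phi(x)\rangle/\lambda\ge0$, and let buyers $3,\dots,n$ bid $\theta+3c$. If these buyers are served and the seller supplies $x$, then (3) gives $p(x)=\theta+c(a_1+a_2)$. For $0<\eta<c$, conditions (2) and (3) verify the following solutions. Each is unique, because $p$ is unique and at most one agent is indifferent.

| Row | Bid of buyer 1 | Bid of buyer 2 | $(a_1,a_2)$ | $p(x)$ |
|---|---|---|---|---|
| 1 | $\theta+c+\eta$ | $\theta+c$ | $(1,0)$ | $\theta+c$ |
| 2 | $\theta+c-\eta$ | $\theta+c$ | $(0,1)$ | $\theta+c$ |
| 3 | $\theta+c+\eta$ | $0$ | $(1,0)$ | $\theta+c$ |
| 4 | $\theta+c/2$ | $0$ | $(1/2,0)$ | $\theta+c/2$ |

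Rows 1 and 3 have the same primal-dual solution and the same bid from buyer 1. So buyer 1 pays the same amount $\tau$ in both.

In row 2, buyer 1 pays nothing and can deviate to row 1. Hence $\theta+c-\eta-\tau\le\epsilon$.

In row 4, individual rationality caps its payment at $(\theta+c/2)/2$. The deviation from row 3 to row 4 then gives
$$c/4+\eta/2\le\theta+c+\eta-\tau+\epsilon\le2\eta+2\epsilon.$$
Letting $\eta\to0$ yields $\epsilon\ge c/8$. ∎

At $z=0$, Theorem 2 identifies the optimal error for Lahaie's original allocation within this class of rules. For any other $z$, the condition in (b) holds for all large $n$. Within the class, exactness therefore requires averaging over the shock, and the constant in Theorem 1(c) is within a factor of eight of the best possible.

## Efficiency and Feasibility

**Cost of the Shock.** Let $\mathrm{OPT}$ be the largest total value of a feasible allocation. Let $(p^z,\alpha^z)$ be the solution with unit weights at shock $z$, and let $g^z=\sum_id_i$ be its excess demand. Let $O(\alpha)$ be the objective of (P) with unit weights and no shock.

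**Proposition 4.** *For every $z$,*
$$\lambda^2\|p^z-p^0\|^2+\|g^z-g^0\|^2\le\|z\|^2,$$
$$\sum_iv_i(\alpha_i^z)\ \ge\ O(\alpha^z)\ \ge\ O(\alpha^0)-\frac{\|z\|^2}{2\lambda}\ \ge\ \mathrm{OPT}-\frac{\|z\|^2}{2\lambda}.$$

**Proof.** By (3), $z=\lambda(p^z-p^0)-(g^z-g^0)$. Squaring and applying (7) gives the first claim. For the second, evaluate the gap (1) of the unshocked programs at $(p^z,\alpha^z)$. It equals $\|z\|^2/(2\lambda)$. Finally, $O(\alpha^0)\ge\mathrm{OPT}$ because a feasible allocation incurs no penalty. ∎

We have $\mathbb E\|z\|^2=M(M+1)\kappa^2$ for the exponential shock and $\mathbb E\|z\|^2=8M\kappa^2\ln(N/\gamma)$ for the Gaussian shock. For a given set of bundles and a given kernel, neither grows with the number of buyers or their values. The Gaussian version also cancels the sale with probability at most $\gamma$.

**Multiple Units.** Like Lahaie's program, (P) penalizes excess demand without forbidding it. When each item comes in many units, the seller can hold back enough units to ensure feasibility.

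**Theorem 3.** *Suppose there are $U$ units of each item, admissible bundles contain at most $\ell$ items, and values and bids lie in $[0,1]$. Let $T=\ell\ln(mU)$, and let $\lambda>0$ satisfy $\lambda+2\ell+2T\le U$. There is a single-run auction that:*

- *always outputs a feasible integral allocation;*
- *is exactly incentive compatible in expectation, and $\ell/\lambda$-incentive compatible at every shock;*
- *never gives a truthful buyer negative utility, and never pays a buyer more than $\ell/\lambda$;*
- *has expected welfare at least $\big(1-(\lambda+2\ell+2T+1)/U\big)\,\mathrm{OPT}$.*

**Proof.** Use the linear kernel $\phi(x)=x$, so that $\kappa^2\le\ell$. Set
$$R=U-\lambda-2\ell,\quad Y=\{0,R\}^m,\quad f(z)\propto e^{-\|z-T\mathbf 1\|_1/\ell},\quad Z=[0,2T]^m.$$
This pair is smooth because $\|d\|_1\le\ell$. Also, $\Pr[z\notin Z]\le me^{-T/\ell}=1/U$.

Fix $z\in Z$. Let $w=\sum_{i\ge1}d_i$ be total demand and $y=-d_0$ be supply. For each item $j$, (3) reads $\lambda p_j=w_j-y_j+z_j$. We draw three conclusions.

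First, $p\ge0$. A negative $p_j$ would force $y_j=0$, making the right side nonnegative. Second, if $w_j>0$, then $j$ belongs to a demanded bundle, so $p_j\le1$ and $w_j\le\lambda+R=U-2\ell$. Third, if $p_j>0$, then $y_j=R$ and $w_j\ge R-2T$.

Every feasible allocation has value at most $\sum_{i\ge1}\pi_i(p)+U\|p\|_1$. Consequently,
$$\sum_{i\ge1}v_i(\alpha_i)=\sum_{i\ge1}\pi_i(p)+\langle p,w\rangle\ge\sum_{i\ge1}\pi_i(p)+(R-2T)\|p\|_1\ge\frac{R-2T}{U}\,\mathrm{OPT}.$$
Multiplying by $\Pr[z\in Z]$ gives the welfare bound.

It remains to realize the buyers' lotteries jointly. We use a mean-preserving version of the rounding argument of Beck and Fiala (1981); see Nguyen, Peivandi, and Vohra (2016) for such rounding in assignment problems. Suppose $\nu>0$ of the buyers' variables $\alpha_i(x)$ are fractional. Call an item *crowded* if it occurs in the bundles of more than $2\ell$ of these variables. Fewer than $\nu/2$ items are crowded. At most $\nu/2$ buyers have fractional variables, since each such buyer has at least two.

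Hence some nonzero direction in the fractional variables preserves every buyer's total probability and every crowded item's load. Move forwards or backwards along it until a variable reaches $0$ or $1$, choosing the probabilities of the two moves so that the mean is unchanged. Repeat until all variables are integral. An item's load is constant while it is crowded and rises by at most $2\ell$ afterwards. The final allocation is thus feasible, and buyer $h$'s bundle has distribution $\alpha_h$.

Charge each buyer the price of its realized bundle less the rebate in (4). Given $z$, expected values and payments are unchanged, so Theorem 1 gives both incentive claims. A realized bundle is either empty or in the buyer's demand set, so truthful utility is nonnegative. Its price is nonnegative, so no buyer is paid more than the rebate, which is below $\ell/\lambda$. ∎

## Discussion

In Lahaie's theorem, lowering $\lambda$ to improve feasibility weakens the incentive guarantee. Theorem 1(a) has no such trade-off. It holds for every $\lambda$ and for arbitrarily concentrated shocks. By Proposition 4, the prices, excess demand, and objective value can then be kept arbitrarily close, in expectation, to those of the original program. The drawback is that a concentrated shock can produce occasional large rebates, although their mean stays below $\kappa^2/(2\lambda)$.

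The worst-case bounds in Theorem 1(c) use shocks at least as large as a bundle, so they are best suited to markets that can absorb several bundles. In Theorem 3, fix $m$ and $\ell$ and take $\lambda=\sqrt{\ell U}$. As $U$ grows, the relative welfare loss, the largest subsidy, and the gain available to a buyer who knows the shock are all $O(\sqrt{\ell/U})$. Under bid resampling, by contrast, the worst-case subsidy diverges as the guaranteed welfare loss tends to zero. This does not conflict with the lower bound of Wilkens and Sivan, because our auction perturbs supply and reads dual prices, and a black-box reduction can do neither.

Two questions remain. Our rebate uses the supports of an exact solution, and it would be useful to know what can be guaranteed when an iterative auction stops early. Also, for general valuations and a fixed shock, Proposition 1 and Theorem 2 place the optimal error between $\kappa^2/(8\lambda)$ and $\kappa^2/(4\lambda)$. We have not determined the exact constant.

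## References

Abernethy, J.; Lahaie, S.; and Telgarsky, M. 2016. Rate of price discovery in iterative combinatorial auctions. In *ACM EC*.

Babaioff, M.; Kleinberg, R.; and Slivkins, A. 2015. Truthful mechanisms with implicit payment computation. *Journal of the ACM* 62(2).

Beck, J., and Fiala, T. 1981. "Integer-making" theorems. *Discrete Applied Mathematics* 3(1).

Bousquet, O., and Elisseeff, A. 2002. Stability and generalization. *Journal of Machine Learning Research* 2.

Chaudhuri, K.; Monteleoni, C.; and Sarwate, A. 2011. Differentially private empirical risk minimization. *Journal of Machine Learning Research* 12.

Clarke, E. 1971. Multipart pricing of public goods. *Public Choice* 11.

Groves, T. 1973. Incentives in teams. *Econometrica* 41(4).

Hsu, J.; Huang, Z.; Roth, A.; and Wu, Z. S. 2016. Jointly private convex programming. In *SODA*.

Huber, B., and Sturmfels, B. 1995. A polyhedral method for solving sparse polynomial systems. *Mathematics of Computation* 64.

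Lahaie, S. 2010. Stability and incentive compatibility in a kernel-based combinatorial auction. In *AAAI*.

Lahaie, S., and Lubin, B. 2025. Iterative Vickrey auctions via linear programming. arXiv:2507.03252.

Mishra, D., and Parkes, D. 2007. Ascending price Vickrey auctions for general valuations. *Journal of Economic Theory* 132.

Nguyen, T.; Peivandi, A.; and Vohra, R. 2016. Assignment problems with complementarities. *Journal of Economic Theory* 165.

Nisan, N., and Ronen, A. 2001. Algorithmic mechanism design. *Games and Economic Behavior* 35.

Tanaka, T.; Li, N.; and Uchida, K. 2018. On the relationship between the VCG mechanism and market clearing. In *American Control Conference*.

Vapnik, V., and Chapelle, O. 2000. Bounds on error expectation for support vector machines. *Neural Computation* 12(9).

Vickrey, W. 1961. Counterspeculation, auctions, and competitive sealed tenders. *Journal of Finance* 16(1).

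Wilkens, C., and Sivan, B. 2012. Single-call mechanisms. In *ACM EC*.
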